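\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mem}{\mathbf{M}}
\newcommand{\s}{\mathfrak{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spans}{\operatorname{span}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\chk}{\operatorname{chk}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{prob}{Problem}[section]

\title{Reachability in Quantum Markov Decision Processes:\\
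Sharp Dimension Thresholds and High Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify optimal reachability for quantum Markov decision processes (qMDPs) in every fixed dimension. The data are rational, the target subspace is invariant, general measurements are allowed, and every operation is available at every step. Up to dimension three, the supremum reachability probability is rational, attained, and computable in polynomial time. From dimension four on, deciding whether it equals one is $\Pi^0_2$-complete, and it cannot be approximated within any fixed error below $1/2$. Deciding whether an optimal scheduler exists, or one that succeeds with probability one, is $\Sigma^1_1$-complete, even for one fixed qMDP of dimension four with the initial state as the only input. Reaching the target with certainty in finitely many steps becomes undecidable exactly at dimension three. These results strengthen the EXPTIME-hardness and uncomputability theorem of Ying and Ying.
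\end{abstract}

\section{Introduction}

In a finite Markov decision process, the best probability of reaching a target is the solution of a linear program, and some scheduler attains it. Ying and Ying \cite{YY} introduced quantum Markov decision processes (qMDPs) to pose the same questions for nondeterministic and concurrent quantum programs. A scheduler of a qMDP applies super-operators and measurements to a finite-dimensional quantum system, choosing each one in the light of the earlier outcomes. It tries to drive the system into an invariant subspace $B$.

Their main hardness result for the infinite horizon \cite[Theorem 3.4]{YY} says that it is EXPTIME-hard to decide whether the supremum reachability probability is $1$, even if all actions are unitary, and that the exact supremum is uncomputable. (We use the numbering of the arXiv version of \cite{YY}.) That version leaves the exact complexity of the first problem open. It also gives two examples, both of dimension four, in which no scheduler attains the supremum.

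Some hardness is inherited from the classical world, because a qMDP of large dimension can simulate a probabilistic automaton. Two questions are not answered by that simulation. How small can a hard quantum system be? And how hard is it to tell whether an optimal scheduler exists? We answer both.

Our hard instances consist of one qubit and at most two absorbing levels. A configuration of a counter machine, including its control state, is stored in the ratio of the two amplitudes of the qubit. Nothing prevents a scheduler from applying the wrong measurement, and the states that encode large configurations are almost indistinguishable. The main technical step is a penalty function which shows that leaving the set of encodings has an unavoidable cost. The rewards can be made so small that this cost is never worth paying.

\textbf{\textit{Contribution of the paper}}: For qMDPs of fixed dimension $d$ with rational data, an invariant target and no restriction on the order of operations, we prove the following classification. Here P stands for polynomial time.
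\begin{center}
\begin{tabular}{l|c|c|c}
 & $d\le 2$ & $d=3$ & $d\ge 4$\\ \hline
probability $1$ within finitely many steps & P & $\Sigma^0_1$-complete & $\Sigma^0_1$-complete\\
the supremum equals $1$ & P & P & $\Pi^0_2$-complete\\
computing the supremum & P & P & inapproximable\\
some scheduler has probability $1$ & P & P & $\Sigma^1_1$-complete\\
some scheduler is optimal & always & always & $\Sigma^1_1$-complete
\end{tabular}
\end{center}
The last two problems thus lie outside the arithmetical hierarchy, and they do so for one fixed qMDP of dimension four. We also identify the numbers that occur as suprema. The lower bounds use non-projective measurements and schedulers that react to their outcomes. We make no claim about the thresholds for qMDPs without measurements.

\textbf{\textit{Related work}}: For probabilistic automata, the value is inapproximable \cite{CL,MHC} and the value~1 problem is undecidable \cite{GO}. Isolation of cut-points, which includes the complement of the value~1 problem, is $\Sigma^0_2$-complete \cite{CSV}. Rote \cite{Rote} proved emptiness undecidable with seven states and discussed amplification to a gap. In the second and third rows of the table, our contribution is therefore the optimal dimension. Wolf, Cubitt and P\'erez-Garc\'{\i}a \cite{WCP} proved a threshold problem undecidable for channels of dimension three; their target is not required to be invariant.

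Probability-one reachability for finite partially observable MDPs is EXPTIME-complete \cite{CDH}. Its undecidability for qMDPs of larger dimension can be derived from the non-strict threshold problems of \cite{BJKP}, but we know of no earlier result placing it beyond the arithmetical hierarchy. If probability one is required from \emph{all} initial states, the problem is decidable \cite[Theorem 3.6]{YY}, and Fu et al.\ \cite{Fu} give a polynomial-time algorithm for the corresponding termination problem. The finite-horizon problem was shown undecidable in \cite[Theorem 3.2]{YY} and by Barry, Barry and Aaronson \cite{BBA}. Both proofs rest on matrix mortality, which is undecidable for $3\times3$ matrices \cite{Pat}, and need at least one more dimension for the target.

We reuse several known devices. Prime-power encodings of counters go back to Minsky \cite{Min}. Zero tests are verified in side branches in \cite{LMSS,ACMSS}, and control states are removed from counter games in \cite{NPR}. Squared differences serve as equality tests for probabilistic automata (see \cite{Rote}), and amplification by restarting is used in \cite{Fre,CL}. The $\Sigma^1_1$-hardness of recurring computations is from Harel \cite{Har}, and sums of four squares are used to obtain rational amplitudes in \cite{BJKP}.

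\textbf{\textit{Organisation of the paper}}: Section \ref{sec:def} recalls qMDPs and builds the family of examples behind all our lower bounds. Section \ref{sec:main} states the theorems. Their proofs occupy Section \ref{sec:fin} (finite horizon) and Section \ref{sec:inf} (infinite horizon). Section \ref{sec:con} lists some remaining questions.

\section{Definitions and Examples}\label{sec:def}

\subsection{Quantum Markov Decision Processes}

\begin{defi}[\cite{YY}]
A qMDP is a triple $\M=\langle\hs,Act,\mem\rangle$. Here $\hs$ is a Hilbert space of finite dimension $d$, $Act$ is a finite set of trace-preserving super-operators given by Kraus operators, and $\mem$ is a finite set of measurements $M=\{M_m\}$ with $\sum_m M_m^\dag M_m=I$.
\end{defi}

We call the elements of $Act\cup\mem$ \emph{operations}, and assume that there is at least one. The \emph{operators} of an operation are its Kraus operators or its measurement operators. A \emph{history} is a finite sequence of operations together with the outcomes of the measurements among them. A \emph{scheduler} $\s$ maps each history to the next operation. A subspace is \emph{invariant} if every operator of every operation maps it into itself.

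The definition in \cite{YY} has an optional fourth component $Q$, which limits the operations that may follow a given one. As in \cite[Theorem 3.6]{YY}, we work without it. This strengthens the lower bounds, and it is an assumption in our results on small dimensions.

\subsection{Reachability Probability}

An \emph{instance} consists of a qMDP, an initial density operator $\rho$ and an invariant subspace $B$, with projection $P_B$. It is \emph{rational} if the entries of $\rho$, $P_B$ and all operators have rational real and imaginary parts. Let $\rho(n,\s)$ be the state after $n$ steps under $\s$, averaged over the outcomes. As $B$ is invariant, $\tr(P_B\rho(n,\s))$ is non-decreasing in $n$. Put
\[
\Pr\nolimits^\s(\rho\vDash\Diamond B)=\lim_{n\to\infty}\tr(P_B\rho(n,\s)),
\qquad
\val(\rho)=\sup_\s\Pr\nolimits^\s(\rho\vDash\Diamond B).
\]
The \emph{value} $\val(\rho)$ is the supremum reachability probability of \cite{YY}. A scheduler attaining it is \emph{optimal}. Exchanging two suprema gives
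\begin{equation}\label{eq:valn}
\val(\rho)=\sup_n\val_n(\rho),\qquad\text{where }\val_n(\rho)=\max_\s\tr(P_B\rho(n,\s)).
\end{equation}
For a rational instance, $\val_n(\rho)$ is a rational number that can be computed by exhaustive search. Our upper bounds on values use a standard potential argument.

\begin{lem}\label{lem:pot}
Let $Act=\emptyset$, and let $V\subseteq\hs$ be closed under all measurement operators. Suppose that $F:V\to\mathbb{R}$ satisfies $F(\psi)\ge\|P_B\psi\|^2$ and $\sum_mF(M_m\psi)\le F(\psi)$ for all $\psi\in V$ and $M\in\mem$. Then the pure state given by a non-zero $\psi\in V$ has value at most $F(\psi)/\|\psi\|^2$.
\end{lem}
\begin{proof}
Fix a scheduler. For each of its histories $w$, let $\psi_w$ be obtained from $\psi$ by applying the corresponding operators. The sum $\sum_{|w|=n}F(\psi_w)$ does not increase with $n$. It is at least $\sum_{|w|=n}\|P_B\psi_w\|^2=\|\psi\|^2\tr(P_B\rho(n,\s))$.
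\end{proof}

\subsection{Counter Machines and Branching Systems}

For $c\in\N^k$, let $\sg(c)\in\{0,1\}^k$ indicate the positive entries of $c$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_k$. A \emph{counter machine} has finitely many control states and finitely many instructions $(q,g,z,q')$, where $g\in\{0,1\}^k$, $z\in\{-1,0,1\}^k$ and $g+z\ge0$. Such an instruction is enabled at $(q,c)$ if $\sg(c)=g$, and it leads to $(q',c+z)$. Machines may be nondeterministic. Every partial computable function is computed by a deterministic counter machine that clears its auxiliary counters \cite{Min}.

\begin{defi}\label{def:bs}
A \emph{branching system} with $k$ counters has a finite set $L$ of locations, a set of \emph{valid} configurations contained in $L\times\N^k$, and finitely many \emph{rules}
\[
s\to(s_0,z_0),(s_1,z_1),\dots,(s_m,z_m)\qquad(m\ge1,\ \ s,s_j\in L,\ \ z_j\in\{-1,0,1\}^k).
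\]
The set $L$ contains the \emph{check locations} $[g,i]$ for $g\in\{0,1\}^k$ and $i\in\{0,1\}$. The other locations are called \emph{main}. We require the following.
\begin{enumerate}
\item In each rule, $s_0\ne s_1$ and $z_0=z_1\le0$. If $z_0=0$, then $s$ is main and $s_0,s_1$ are check locations.
\item For each rule and $c\in\Z^k$, if $(s_0,c+z_0)$ and $(s_1,c+z_1)$ are valid, then so is $(s,c)$. When these two configurations are valid, the rule is called \emph{legal} at $(s,c)$.
\item For $c\in\N^k$, the configuration $([g,i],c)$ is valid exactly when $c_l=0$ for all $l$ with $g_l=0$. The rules leaving $[g,i]$ are $[g,i]\to([g,0],-\mathbf e_l),([g,1],-\mathbf e_l)$, one for each $l$ with $g_l=1$.
\end{enumerate}
\end{defi}

Write $\chk(g)$ for the pair of successors $([g,0],-g),([g,1],-g)$. A rule from $s$ whose list begins with $\chk(g)$ is legal at $(s,c)$ exactly when $c\in\N^k$ and $\sg(c)=g$.

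\begin{exam}\label{ex:plain}
A counter machine $G$ gives a branching system $\mathcal B(G)$. Its main locations are the control states of $G$, and all main configurations are valid. Each instruction $(q,g,z,q')$ gives the rule $q\to\chk(g),(q',z)$, which is legal precisely where the instruction is enabled.
\end{exam}

We encode configurations by numbers. Choose primes $\pi_s$ for the check locations, then primes $\pi_s$ for the main locations, and then primes $\pi_1,\dots,\pi_k$ for the counters. Each prime is to be at least twice the product of all those chosen before it. Let $R$ be the product of all these primes, and put
\[
\code(s,c)=2R\,\pi_s\prod_{l=1}^k\pi_l^{c_l},\qquad W=\{\code(s,c):(s,c)\text{ is valid}\}.
\]
The elements of $W$ are integers not smaller than $4R$. We identify a valid configuration with its code. Passing from $(s,c)$ to the successor $(s_j,c+z_j)$ multiplies the code by a constant $r_j$, whose numerator and denominator divide $R$. Together with condition 1 and the choice of primes, this gives
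\begin{equation}\label{eq:mult}
1/R\le r_j\le R,\qquad R/r_j\in\Z,\qquad r_0,r_1\le1/2.
\end{equation}
The next lemma is the reason why no separate register for the location is needed.

\begin{lem}\label{lem:rigid}
Fix a rule. If $u>0$ is real and $r_0u,r_1u\in W$, then $u\in W$ and the rule is legal at $u$.
\end{lem}
\begin{proof}
Write $r_0u=\code(t,c)$ and $r_1u=\code(t',c')$. Since $r_0/r_1=\pi_{s_0}/\pi_{s_1}$, we have
\[
\pi_{s_1}\pi_{t}\prod_l\pi_l^{c_l}=\pi_{s_0}\pi_{t'}\prod_l\pi_l^{c'_l}.
\]
As $s_0\ne s_1$, unique factorisation gives $t=s_0$, $t'=s_1$ and $c=c'$. Hence $u=\code(s,c-z_0)$, and condition 2 applies.
\end{proof}

\subsection{Branching Systems as qMDPs}\label{sec:constr}

Let $\hs$ have the orthonormal basis $\ket0,\ket1,\ket\top,\ket\bot$, and let $B=\spans\{\ket\top\}$. We call $\spans\{\ket0,\ket1\}$ \emph{the qubit}. For $u>0$ put
\[
\psi_u=u\ket0+\ket1,\qquad \rho_u=\psi_u\psi_u^\dag/(1+u^2).
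\]
To turn a branching system into a qMDP, we choose the following data.
\begin{itemize}
\item For each rule, positive rational \emph{weights} $p_0,\dots,p_m$ such that
\begin{equation}\label{eq:weights}
p_0,p_1\ge\tfrac14,\qquad\sum_jp_j=1,\qquad\beta:=\sum_jp_jr_j^2\le1.
\end{equation}
\item A set of \emph{test points} of the form $\code(s,0)\in W$, including those of all check locations. Each test point $n$ has rational \emph{payoffs} $\delta_n^+,\delta_n^-\ge0$ with sum at most $1/2$. The payoffs at check locations are zero.
\item A \emph{default vector} $\chi$ and a \emph{failure vector} $\chi'$ in $\hs$, non-zero and with entries in $\mathbb Q$.
\end{itemize}
Suppose that $m\le3$ and that $0<\varepsilon\le1/(4R^2)$ is rational. Then \eqref{eq:weights} is satisfied by the \emph{$\varepsilon$-weights}: $p_j=\varepsilon$ for $j\ge2$, with the rest shared equally by $p_0$ and $p_1$. Every test point is at most $n_*=2R^2$. Set $\kappa=1/(2+2n_*^2)$.

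By completing the square, a positive semi-definite matrix $A$ on the qubit with entries in $\mathbb Q$ can be written as a sum of at most two terms $\lambda_i\zeta_i\zeta_i^\dag$, with $\lambda_i>0$ and $\zeta_i$ rational. To \emph{send $A$ to a vector $\varphi$} means to include the measurement operators $\sqrt{\lambda_i}\,\varphi\zeta_i^\dag/\|\varphi\|$. They map a vector $\psi$ of the qubit to multiples of $\varphi$ with total squared norm $\psi^\dag A\psi$.

The qMDP has $Act=\emptyset$ and the following measurements. Each of them also contains the operator $\kb\top\top+\kb\bot\bot$.
\begin{itemize}
\item The measurement of a \emph{rule} has the operators $\sqrt{p_j}\,(r_j\kb00+\kb11)$ for $0\le j\le m$, and it sends $(1-\beta)\kb00$ to $\chi$.
\item The \emph{test} at a test point $n$ uses $\xi_n=\ket0-n\ket1$. It sends $\kappa\xi_n\xi_n^\dag+\delta_n^-\kb11$ to $\chi'$; these are the \emph{failure} outcomes. It sends $\delta_n^+\kb11$ to $\ket\top$. It sends the rest of the identity of the qubit to $\chi$. This rest is positive semi-definite because $\kappa\|\xi_n\|^2\le1/2$.
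\end{itemize}
These are complete measurements, and both $B$ and $\spans\{\ket\bot\}$ are invariant. The two identities that drive the construction are
\begin{equation}\label{eq:act}
\sqrt{p_j}\,(r_j\kb00+\kb11)\,\psi_u=\sqrt{p_j}\,\psi_{r_ju},\qquad \xi_n^\dag\psi_u=u-n.
\end{equation}

Every operator above has the form $\sqrt\lambda\,E$ with $\lambda$ and $E$ rational. By Lagrange's theorem, $\lambda=\sum_ix_i^2$ for at most four positive rationals $x_i$. We replace the operator by its \emph{copies} $x_iE$, which makes the qMDP rational. We speak of the copies as one outcome. A scheduler may distinguish them, and our arguments allow for this: the copies lead to the same state, and their probabilities add up to that of the original outcome.

\begin{exam}\label{ex:check}
Let $u$ be a valid check configuration with counter vector $c$. The \emph{checking scheduler} starts from $\rho_u$, applies legal rules until the counters are zero, and then applies the test at the point it has reached. It stops early if the state is sent to $\chi$. By \eqref{eq:act} the test cannot fail. So within $1+\sum_lc_l$ steps the state is sent to $\chi$ with certainty.
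\end{exam}

Any of these qMDPs can be padded to a higher dimension, by adding basis vectors to $B$ on which the operator $\kb\top\top+\kb\bot\bot$ is extended by the identity. It is therefore enough to prove each lower bound in the least dimension claimed.

\section{Statement of Main Results}\label{sec:main}

Completeness refers to computable many-one reductions; see \cite{Rog} for the classes $\Sigma^0_1$, $\Pi^0_2$ and $\Sigma^1_1$. All our hard instances have $Act=\emptyset$. In particular, they belong to the class with only unitary actions considered in \cite[Theorem 3.4]{YY}.

\subsection{Results for the Finite-Horizon}

\begin{prob}\label{prob:fin}
Given a rational instance, are there $\s$ and $n$ with $\supp(\rho(n,\s))\subseteq B$
\begin{enumerate}
\item for the given initial state $\rho$?
\item for all initial states $\rho$ at once?
\end{enumerate}
\end{prob}

\begin{thm}\label{thm:fin}
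Both parts of Problem \ref{prob:fin} are decidable in polynomial time for $d\le2$, and $\Sigma^0_1$-complete for every fixed $d\ge3$.
\end{thm}

\subsection{Results for the Infinite-Horizon}

\begin{prob}\label{prob:inf}
Given a rational instance:
\begin{enumerate}
\item Is $\val(\rho)=1$?
\item What is $\val(\rho)$?
\item Is there a scheduler $\s$ with $\Pr^\s(\rho\vDash\Diamond B)=1$?
\item Is there an optimal scheduler?
\end{enumerate}
\end{prob}

The first two questions form Problem 3.3 of \cite{YY}. All four are easy below dimension four.

\begin{thm}\label{thm:small}
Every rational instance with $d\le3$ has an optimal scheduler. Its value is rational and can be computed in polynomial time.
\end{thm}

One more dimension makes the last two questions as hard as their logical form permits.

\begin{thm}\label{thm:sigma}
Problems \ref{prob:inf}.3 and \ref{prob:inf}.4 are $\Sigma^1_1$-complete for every fixed $d\ge4$. Moreover, there is one rational qMDP of dimension four, with a fixed one-dimensional invariant target, such that:
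\begin{enumerate}
\item both problems are $\Sigma^1_1$-complete when the only input is a positive integer $n$ specifying the initial state $\rho_n$;
\item for some $n$, the target is reached from $\rho_n$ with probability $1$ by some scheduler, but by no computable scheduler.
\end{enumerate}
\end{thm}

For the first two questions, we show that the value in dimension four can be prescribed. A real number is \emph{left-c.e.} if it is the supremum of a computable sequence of rationals.

\begin{thm}\label{thm:univ}
Let $S\subseteq\N^2\setminus\{(0,0)\}$ be non-empty and computably enumerable, let $v=\sup_{(a,b)\in S}a/(a+b)$, and let $\eta$ be rational with $0<\eta\le v$. From $\eta$ and a program enumerating $S$, one can compute a rational instance of dimension four whose value is exactly $v$. Its numbers of measurements and outcomes are bounded by an absolute constant.
\end{thm}

\begin{thm}\label{thm:pi}
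For every fixed $d\ge4$:
\begin{enumerate}
\item Problem \ref{prob:inf}.1 is $\Pi^0_2$-complete.
\item For each integer $m\ge2$, no algorithm distinguishes rational instances of value $1$ from those of value $1/m$. Hence none approximates the value within a fixed additive error below $1/2$.
\item The values of rational instances are exactly the left-c.e.\ reals in $[0,1]$.
\end{enumerate}
\end{thm}

\section{Finite-Horizon Problems}\label{sec:fin}

\subsection{Proof of Theorem \ref{thm:fin}: Upper Bounds}

Every state is dominated by $I$, so part 2 of the problem is part 1 with $\rho=I/d$. Part 1 asks whether $\val_n(\rho)=1$ for some $n$, and is thus in $\Sigma^0_1$.

Let $d\le2$. The answer is no if $B=\{0\}$, and yes if $\supp\rho\subseteq B$. Otherwise $B^\perp$ is spanned by a unit vector $\tau$. By invariance, each operator $E$ satisfies $\tau^\dag E=(\tau^\dag E\tau)\tau^\dag$. An operation therefore multiplies the probability outside $B$ by the constant $\sum_E|\tau^\dag E\tau|^2$, where $E$ ranges over its operators. The answer is yes exactly when this constant is zero for some operation. \qed

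\subsection{Proof of Theorem \ref{thm:fin}: Lower Bound}

It is $\Sigma^0_1$-complete to decide whether a counter machine $G$ can reach $(q_{\rm halt},0)$ from $(q_{\rm in},0)$. Apply Subsection \ref{sec:constr} to $\mathcal B(G)$ with $\varepsilon$-weights, where $\varepsilon=1/(4R^2)$. The only main test point is $\code(q_{\rm halt},0)$, and all payoffs are zero. Put $n_0=\code(q_{\rm in},0)$, $\chi=\ket\top$ and $\chi'=\psi_{n_0}$. Nothing is sent to $\ket\bot$, so we delete this basis vector and obtain dimension three. The initial state is $\rho_{n_0}$.

Suppose that $G$ has a run to $(q_{\rm halt},0)$. Apply the rules of this run for as long as the outcome is $2$, and at its end apply the test at $\code(q_{\rm halt},0)$. After an outcome $0$ or $1$, switch to the checking scheduler. Every branch enters $B$ within a bounded number of steps.

Conversely, let $N$ be least such that some scheduler $\s$ takes $\rho_{n_0}$ into $B$ with certainty in $N$ steps. Consider its histories of positive probability and length at most $N$. None contains a failure, since the state after a failure is $\rho_{n_0}$ and fewer than $N$ steps remain. By \eqref{eq:act}, $\s$ can therefore apply a test in a state $\rho_u$ only if $u$ is the point of that test.

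Suppose that one of these histories leads to $\rho_u$ with $u\notin W$. If any steps remain, the next operation is a rule. By Lemma \ref{lem:rigid}, its outcome $0$ or its outcome $1$ again leads outside $W$. Repeating this, we find a history of positive probability that is still in the qubit at step $N$, a contradiction. So all states $\rho_u$ that occur have $u\in W$, and by Lemma \ref{lem:rigid} all rules applied to them are legal.

Now follow outcome $2$ from $n_0$. This traces a run of $G$. It must be ended by a test within $N$ steps, and that is possible only at $(q_{\rm halt},0)$. This proves hardness of part 1.

Finally, each outcome of a test takes an arbitrary state either into $B$ or to $\rho_{n_0}$. So the two parts of Problem \ref{prob:fin} have the same answer for this qMDP. \qed

\section{Infinite-Horizon Problems}\label{sec:inf}

\subsection{Proof of Theorem \ref{thm:small}}

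Let $C$ be the largest invariant subspace contained in $B^\perp$. It is found in at most three rounds of the iteration $C_0=B^\perp$, $C_{i+1}=C_i\cap\bigcap_EE^{-1}(C_i)$, where $E$ ranges over all operators.

If $C=\{0\}$, we use \cite[Theorem 3.6]{YY}: when $B$ is invariant and $B^\perp$ contains no non-zero invariant subspace, some scheduler reaches $B$ with probability $1$ from every initial state.

Now let $C\ne\{0\}$, and put $T=(B\oplus C)^\perp$. If $B=\{0\}$ then $C=\hs$, so in every case $\dim T\le1$. For an operation $o$, the matrix $X=\sum_{E\in o}E^\dag P_BE$ satisfies $0\le X\le I$. Its quadratic form is $1$ on the unit vectors of $B$ and $0$ on $C$. Hence $X$ is the identity on $B$ and zero on $C$. The same argument applies with $B$ and $C$ exchanged, and we obtain
\[
\sum_{E\in o}E^\dag P_BE=P_B+a_oP_T,\qquad\sum_{E\in o}E^\dag P_CE=P_C+b_oP_T
\]
with rational $a_o,b_o\ge0$. If $T=\{0\}$, every scheduler gives the probability $\tr(P_B\rho)$.

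If $\dim T=1$, then some $a_o$ is positive, since otherwise $B^\perp$ would be invariant. Let $\lambda$ be the maximum of $a_o/(a_o+b_o)$ over the operations with $a_o>0$, and put $Z=P_B+\lambda P_T$. For every $o$,
\[
\sum_{E\in o}E^\dag ZE=P_B+\bigl(a_o+\lambda(1-a_o-b_o)\bigr)P_T\le Z.
\]
Thus $\tr(Z\rho(n,\s))$ never increases, and $\val(\rho)\le\tr(Z\rho)$. Repeating a maximising operation gives the probability
\[
\tr(P_B\rho)+\tr(P_T\rho)\sum_{n\ge0}a_o(1-a_o-b_o)^n=\tr(Z\rho).
\]
All these quantities are computed by rational linear algebra in polynomial time. \qed

\subsection{A Penalty Function}

Over an infinite horizon, a scheduler that leaves $W$ might try to return to it, or to come very close to it. We need a quantitative form of Lemma \ref{lem:rigid}. Fix a branching system and an integer $K$ with $(4/3)^K\ge128R^4$; in particular $K\ge3$. For $u>0$ define
\[
D(u)=\min\{1,\operatorname{dist}(u,W)\},\qquad \mu(u)=(1+u)^{-K},\qquad \ell(u)=D(u)^2\mu(u).
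\]
A rule is \emph{nearly legal} at $u$ if it is legal at some $n\in W$ with $|u-n|<1/(4R)$. Note that $K$ does not depend on the weights.

\begin{lem}\label{lem:pen}
For every rule with weights satisfying \eqref{eq:weights} and every $u>0$:
\begin{enumerate}
\item $\sum_jp_j\ell(r_ju)\ge\ell(u)$;
\item if $u>1$ and the rule is not nearly legal at $u$, then $\sum_jp_j\ell(r_ju)\ge\ell(u)+\mu(u)$;
\item $\ell(u)\le(u-n)^2/2$ for all $n\in W$.
\end{enumerate}
\end{lem}
\begin{proof}
First let $u\le1$. The numbers $u$ and $r_ju$ are at most $R$, so $D=1$ at all of them. By the Cauchy--Schwarz inequality, $\sum_jp_jr_j\le\sqrt\beta\le1$. Since $\mu$ is convex and decreasing, Jensen's inequality gives part 1. Part 3 holds because $\ell(u)\le1$ and $(u-n)^2\ge2$.

Now let $u>1$. Part 3 follows from $\mu(u)\le1/2$. For $i\in\{0,1\}$ we have $1+r_iu\le1+u/2\le\frac34(1+u)$, and hence
\begin{equation}\label{eq:gain}
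p_i\ell(r_iu)\ge32R^4\,D(r_iu)^2\mu(u).
\end{equation}
If $D(r_iu)\ge1/(4R^2)$ for some $i\in\{0,1\}$, the right-hand side is at least $2\mu(u)\ge\ell(u)+\mu(u)$. Then parts 1 and 2 both hold.

Otherwise there are $m_0,m_1\in W$ with $|r_iu-m_i|<1/(4R^2)$, so that $|u-m_i/r_i|<1/(4R)$. By \eqref{eq:mult}, the two numbers $m_i/r_i$ are integer multiples of $1/R$. They differ by less than $1/R$, so they are equal; call this number $n$. By Lemma \ref{lem:rigid}, $n\in W$ and the rule is legal at $n$. The rule is thus nearly legal at $u$, and only part 1 remains. As $m_0$ is the integer nearest to $r_0u$, we have $D(r_0u)=r_0|u-n|\ge D(u)/R$. Now \eqref{eq:gain} gives $p_0\ell(r_0u)\ge\ell(u)$.
\end{proof}

In both applications of Lemma \ref{lem:pot} below, $V$ is the set of real multiples of $\ket\top$, $\ket\bot$ and the vectors $\psi_u$ with $u>0$. We always take $F(y\psi)=y^2F(\psi)$, $F(\ket\top)=1$ and $F(\ket\bot)=0$. It then suffices to define $F(\psi_u)\ge0$ and to check the inequality $\sum_mF(M_m\psi_u)\le F(\psi_u)$.

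\subsection{Proof of Theorem \ref{thm:sigma}}

\textbf{Upper bound}. A scheduler is a function on finite words, and the number $x_n=\tr(P_B\rho(n,\s))$ is computable from it. The scheduler has probability $1$ if and only if $\forall j\,\exists n\ x_n>1-2^{-j}$. By \eqref{eq:valn}, it is optimal if and only if $\forall m,j\,\exists n\ x_n>\val_m(\rho)-2^{-j}$. Both conditions are arithmetical in $\s$, so both problems are in $\Sigma^1_1$.

\textbf{The machine}. By Kleene's normal form \cite{Rog}, there is a decidable relation $\mathcal T$ such that
\[
\mathcal E=\{e\in\N:\exists f\in\N^\N\ \forall j\ \ \mathcal T(e,\langle f(0),\dots,f(j)\rangle)\}
\]
is $\Sigma^1_1$-complete. We fix a counter machine $G$ with $k-1$ counters, some of whose instructions are \emph{marked}. It starts with the counter vector $c_e=(e+1,0,\dots,0)$. After a fixed idle instruction $\iota_1$, it chooses one of two programs.

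The first program guesses $f(0),f(1),\dots$ in turn, each by an unmarked incrementing loop. After each guess it evaluates $\mathcal T$. If $\mathcal T$ holds, it executes one marked instruction and continues. Otherwise it enters an unmarked infinite loop. The second program guesses one number $j$ by an unmarked loop, executes $j$ marked instructions, and enters an unmarked infinite loop. Therefore:
\begin{itemize}
\item[(G1)] some run executes marked instructions infinitely often if and only if $e\in\mathcal E$;
\item[(G2)] for all $e$ and $j$, some infinite run executes marked instructions at least $j$ times.
\end{itemize}

\textbf{The branching system}. We add a $k$-th counter $t$, the \emph{clock}. Each instruction $\iota=(q,g,z,q')$ has two main locations $(\iota,0)$ and $(\iota,1)$, which mean that $\iota$ is the next instruction to be executed. For $(c,t)\in\N^k$, the configuration $((\iota,i),(c,t))$ is valid when $\sg(c)=g$. For each $i$ and each instruction $\iota'$ starting in $q'$, there is a \emph{step rule}
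\[
(\iota,i)\to\bigl((\iota,0),-\mathbf e_k\bigr),\ \bigl((\iota,1),-\mathbf e_k\bigr),\ \bigl((\iota',0),(z,1)\bigr).
\]
There is also an \emph{exit rule} $(\iota,i)\to\chk((g,0))$. The conditions of Definition \ref{def:bs} hold. At a valid main configuration, the step rules of its location are legal exactly when $t\ge1$, and its exit rule is legal exactly when $t=0$.

\textbf{The qMDP}. Exit rules and rules leaving check locations have the weights $1/2,1/2$. A step rule has $r_2\ge2$, because $\pi_k$ is at least twice the product of the other primes. For such a rule, let $\beta=1/2$ if $\iota$ is marked and $\beta=1$ otherwise, and put
\[
x=\frac{r_0^2+r_1^2}2\le\frac14,\qquad p_2=\frac{\beta-x}{r_2^2-x},\qquad p_0=p_1=\frac{1-p_2}2.
\]
Then $0<p_2\le(1-x)/(4-x)\le1/4$ and $\sum_jp_jr_j^2=\beta$, so \eqref{eq:weights} holds. There are no main test points. We take $\chi=\ket\top$ and $\chi'=\ket\bot$. This qMDP does not depend on $e$. The initial state is $\rho_{n_e}$, where $n_e=\code((\iota_1,0),(c_e,1))$.

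\textbf{Two classical processes}. For every rule, write $\hat p_j=p_jr_j^2$. The system stays in the qubit only along the outcomes $0,\dots,m$ of rules. By \eqref{eq:act}, a history of such outcomes takes $\psi_u$ to a vector of squared norm $\prod p_j+u^2\prod\hat p_j$. For a given scheduler started in $\rho_u$, the probability of being in the qubit after $n$ steps is therefore
\begin{equation}\label{eq:two}
\frac{P_n+u^2\hat P_n}{1+u^2},
\end{equation}
where $P_n$ and $\hat P_n$ are the $n$-step survival probabilities of two classical processes driven by that scheduler. At a rule, the \emph{$p$-process} takes outcome $j$ with probability $p_j$. The \emph{$\hat p$-process} takes it with probability $\hat p_j$, and is killed with probability $1-\beta$. Both processes are killed by any test. For step rules,
\begin{equation}\label{eq:drift}
p_2\le\tfrac14,\qquad\hat p_2\ge\beta-\tfrac14.
\end{equation}
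So along unmarked instructions the clock drifts down in the first process and up in the second. The first process will force the simulation to be correct, and the second will force marked instructions to recur.

\begin{lem}\label{lem:A}
Let $j\in\N\cup\{\infty\}$. If an infinite run of $G$ on $c_e$ executes marked instructions at least $j$ times, then some scheduler reaches $B$ from $\rho_{n_e}$ with probability at least $1-2^{-j}$.
\end{lem}
\begin{proof}
The scheduler keeps a position in the run and advances it at each outcome $2$. While $t\ge1$, it uses the step rule given by the current and next instructions. When $t=0$, it uses the exit rule and then the checking scheduler. No failure occurs, so it is enough to bound the limit of \eqref{eq:two} by $2^{-j}$.

In the $p$-process, each step rule decreases the clock with probability at least $3/4$. The clock reaches $0$ almost surely, and a test follows after finitely many steps. Hence $P_n\to0$.

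The $\hat p$-process can survive forever only by using step rules forever. Each of these has $\hat p_2\ge1/4$. Up to a null event, a surviving path therefore passes through the whole run. Each occurrence of a marked instruction kills the process with probability at least $1/2$. Hence $\lim\hat P_n\le2^{-j}$.
\end{proof}

\begin{lem}\label{lem:B}
If some scheduler reaches $B$ from $\rho_{n_e}$ with probability $1$, then $e\in\mathcal E$.
\end{lem}
\begin{proof}
Put $F(\psi_u)=1+u^2-\kappa\ell(u)\ge0$. For a rule, $\sum_mF(M_m\psi_u)$ equals $1+u^2-\kappa\sum_jp_j\ell(r_ju)$. For the test at $n$, it equals $1+u^2-\kappa(u-n)^2$. Both are at most $F(\psi_u)$ by Lemma \ref{lem:pen}. Since $\ell(u)>0$ for $u\notin W$, Lemma \ref{lem:pot} gives $\val(\rho_u)<1$ for all $u\notin W$.

Let $\s$ have probability $1$. It also has conditional probability $1$ after every history of positive probability. So every state $\rho_u$ that occurs has $u\in W$. By Lemma \ref{lem:rigid}, every rule applied in such a state is legal. A test is applied in such a state only at its own point, since otherwise it could lead to $\ket\bot$. In particular, $\s$ uses a legal step rule at every main configuration with $t\ge1$.

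Consider a history of positive probability that ends at a main configuration with $t\ge1$. We claim that it extends, by zero or more outcomes $0,1,2$ of step rules, to a history at which $\s$ chooses a step rule of a marked instruction. Suppose not, and run the $\hat p$-process from this history. Until the clock reaches $0$, it meets only step rules with $\beta=1$. It is then not killed, and by \eqref{eq:drift} the clock increases with probability at least $3/4$ at each step. Since $\frac34\cdot\frac13+\frac14\cdot3=1$, the quantity $3^{-t}$, stopped at $t=0$, is a supermartingale. So the clock reaches $0$ with probability at most $1/3$, and $\hat P_n\ge2/3$ for all $n$. By \eqref{eq:two}, the system stays in the qubit forever with positive probability. This contradiction proves the claim.

Extend the history as in the claim and append outcome $2$. We are again at a main configuration with $t\ge1$, so this can be repeated indefinitely, starting from the empty history. Outcomes $0$ and $1$ leave $\iota$ and $c$ unchanged. Outcome $2$ executes $\iota$, which is enabled because the configuration is valid. We obtain a run of $G$ that executes marked instructions infinitely often. By (G1), $e\in\mathcal E$.
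\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sigma}]
By (G2) and Lemma \ref{lem:A}, $\val(\rho_{n_e})=1$ for every $e$. So a scheduler is optimal for $\rho_{n_e}$ exactly when it has probability $1$. By (G1) and the two lemmas, such a scheduler exists exactly when $e\in\mathcal E$. Thus $e\mapsto n_e$ reduces $\mathcal E$ to both problems.

The set of $e$ for which a \emph{computable} scheduler has probability $1$ from $\rho_{n_e}$ is arithmetical and contained in $\mathcal E$. As $\mathcal E$ is not arithmetical, the inclusion is strict. This proves part 2.
\end{proof}

\textit{Remark}: With the component $Q$ of \cite{YY}, the level $\ket\bot$ can be dropped from this proof. Take $\chi'=\ket1$, add an identity action, and allow only that action from the first test onwards. Then Problems \ref{prob:inf}.3 and \ref{prob:inf}.4 are $\Sigma^1_1$-hard in dimension three. So Theorem \ref{thm:small} does need the assumption that all operations are always available.

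\subsection{Proof of Theorem \ref{thm:univ}}

The scheduler will generate a pair $(a,b)\in S$ and enter a lottery in which winning and losing have odds $a:b$. Every other branch restarts the system.

\textbf{The branching system}. Fix a counter machine $G$ with $k\ge2$ counters whose initial counter vector encodes a program enumerating $S$. It guesses a number $j$, computes the $j$-th enumerated pair, clears its other counters, and enters a state $\out$. This state is not initial and has no outgoing instructions. The reachable configurations at $\out$ are exactly $(\out,(a,b,0,\dots,0))$ with $(a,b)\in S$. The machine $G$ does not depend on $S$.

Extend $\mathcal B(G)$ by two main locations $\yes$ and $\no$, all of whose configurations are valid. For $g\in\{\mathbf e_1,\mathbf e_1+\mathbf e_2\}$ and $s\in\{\yes,\no\}$, add the \emph{lottery rules}
\begin{align*}
\out&\to\chk(g),(\out,-\mathbf e_1),(\yes,-\mathbf e_1), & s&\to\chk(g),(s,-\mathbf e_1),\\
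\out&\to\chk(\mathbf e_2),(\out,-\mathbf e_2),(\no,-\mathbf e_2), & s&\to\chk(\mathbf e_2),(s,-\mathbf e_2).
\end{align*}
In this system, all successors of a legal rule are valid. Start at $(\out,(a,b,0,\dots,0))$ and follow only successors $j\ge2$ of legal rules. Exactly $a$ such paths lead to $(\yes,0)$, exactly $b$ lead to $(\no,0)$, and one leads to $(\out,0)$. They all have length $a+b$.

\textbf{The qMDP}. Put
\[
\varepsilon=\frac1{2R^K},\qquad H=(2n_*)^K,\qquad\delta=\frac{\eta\kappa}{4HR^K},
\]
and use the $\varepsilon$-weights. The main test points are those of $\out$, $\yes$ and $\no$. We set $\delta^+=\delta$ at $\yes$ and $\delta^-=\delta$ at $\no$. All other payoffs are zero. Let $n_0$ be the code of the initial configuration. Take $\chi=\psi_{n_0}$, $\chi'=\ket\bot$ and the initial state $\rho_{n_0}$. The construction is effective. Since $G$ is fixed, the numbers of measurements and outcomes are bounded.

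\textbf{The value is at least $v$}. Let $(a,b)\in S$ be produced by a run of length $t$. In one \emph{round}, the scheduler follows this run, then applies the legal lottery rules, and finally applies the test at the point reached. After any outcome $0$ or $1$ it switches to the checking scheduler. The round ends when the state is sent to $\ket\top$, $\ket\bot$ or $\chi$, which happens within a bounded number of steps.

Put $\lambda=\delta\varepsilon^{t+a+b}/(1+n_0^2)$. By \eqref{eq:act} and the count of paths, a round ends in $\ket\top$ with probability $a\lambda$ and in $\ket\bot$ with probability $b\lambda$. Otherwise it ends in $\rho_{n_0}$. Repeating rounds reaches $B$ with probability $a/(a+b)$. Hence $\val(\rho_{n_0})\ge v$.

\textbf{The gain from legal play}. We define a function $h$ on $W$. For $c=(a,b,0,\dots,0)$ with $a,b\in\N$, put
\[
h(\yes,c)=(1-v)\varepsilon^{a+b},\qquad h(\no,c)=-v\varepsilon^{a+b},\qquad h(\out,c)=\bigl(a-v(a+b)\bigr)\varepsilon^{a+b}.
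\]
Let $h=0$ at all other configurations of these three locations and at all check configurations. For a control state $q\ne\out$, let $h(q,c)$ be the supremum of $0$ and of all numbers $\varepsilon^th(\out,c')$ such that $G$ has a run of length $t$ from $(q,c)$ to $(\out,c')$. The function $h$ is used only in the analysis, so it need not be computable.

\begin{lem}\label{lem:h}
The function $h$ has the following properties.
\begin{enumerate}
\item $h(n_0)=0$, and $\delta h(n)=(1-v)\delta_n^+-v\delta_n^-$ at every test point $n$.
\item If a rule is legal at $n$, then $\sum_jp_jh(r_jn)\le h(n)$.
\item $|h(n)|\le(n_*/n)^K$ for all $n\in W$.
\end{enumerate}
\end{lem}
\begin{proof}
1. Every pair in $S$ satisfies $a-v(a+b)\le0$, so $h(n_0)=0$. The identity at the test points is immediate.

2. Successors $0$ and $1$ are check configurations and contribute nothing. For rules leaving check locations, both sides are zero. For lottery rules, substitution gives equality. For an instruction of $G$, the claim is $\varepsilon h(r_2n)\le h(n)$, which follows by prefixing that instruction to runs.

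3. Suppose that $n$ leads in $t\ge0$ steps of $G$ to $(s,c)$, where $s\in\{\out,\yes,\no\}$ and $c=(a,b,0,\dots,0)$. We have $\code(s,c)\le n_*R^{a+b}$, and each step divides the code by at most $R$. So $n\le n_*R^{t+a+b}$. Using $a+b\le2^{a+b}$, we get
\[
|\varepsilon^th(s,c)|\le(2\varepsilon)^{t+a+b}=R^{-K(t+a+b)}\le(n_*/n)^K.
\]
Every non-zero value $h(n)$ is such a term or a supremum of such terms.
\end{proof}

Extend $h$ to all $u>0$: put $h(u)=h(n)$ if $|u-n|<1/2$ for some $n\in W$, and $h(u)=0$ otherwise. In the first case $1+u\le2n$. Also $1+r_ju\ge(1+u)/R$ for every multiplier. Part 3 of the lemma thus gives
\begin{equation}\label{eq:hb}
|h(u)|\le H\mu(u),\qquad|h(r_ju)|\le HR^K\mu(u).
\end{equation}

\textbf{The value is at most $v$}. Define
\[
\phi(u)=\delta h(u)-\eta\kappa\ell(u),\qquad F(\psi_u)=v(1+u^2)+\phi(u).
\]
Since $|\phi|\le\delta H+\eta\kappa\le2\eta\kappa\le v$, we have $F\ge0$. Since $\phi(n_0)=0$, we have $F(\psi)=v\|\psi\|^2$ for every multiple $\psi$ of $\chi$. Lemma \ref{lem:pot} will therefore give $\val(\rho_{n_0})\le v$ once we have checked its inequality for rules and tests.

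For a rule, $\sum_mF(M_m\psi_u)=v(1+u^2)+\sum_jp_j\phi(r_ju)$. We must show that $\sum_jp_j\phi(r_ju)\le\phi(u)$. There are three cases.
\begin{itemize}
\item If $u\le1$, then $h$ vanishes at $u$ and at every $r_ju$. Lemma \ref{lem:pen}.1 gives the inequality.
\item Suppose that the rule is legal at some $n$ with $|u-n|<1/(4R)$. Then $r_jn\in W$ and $|r_ju-r_jn|<1/4$ for all $j$. So $h(u)=h(n)$ and $h(r_ju)=h(r_jn)$. Lemmas \ref{lem:h}.2 and \ref{lem:pen}.1 give the inequality.
\item Otherwise, Lemma \ref{lem:pen}.2 and \eqref{eq:hb} give
\[
\sum_jp_j\phi(r_ju)-\phi(u)\le(2\delta HR^K-\eta\kappa)\mu(u)\le0.
\]
\end{itemize}

For the test at $n$, Lemma \ref{lem:h}.1 gives
\begin{align*}
\sum_mF(M_m\psi_u)&=\delta_n^++v\bigl(1+u^2-\delta_n^+-\delta_n^--\kappa(u-n)^2\bigr)\\
&=v(1+u^2)+\delta h(n)-v\kappa(u-n)^2.
\end{align*}
By $v\ge\eta$ and Lemma \ref{lem:pen}.3, this is at most $F(\psi_u)$ provided that
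\[
\delta\bigl(h(n)-h(u)\bigr)\le\eta\kappa(u-n)^2/2.
\]
If $|u-n|<1/2$, the left-hand side is zero. Otherwise it is at most $2\delta H=\eta\kappa/(2R^K)\le\eta\kappa/8$, while the right-hand side is at least $\eta\kappa/8$. Hence $\val(\rho_{n_0})=v$. \qed

\subsection{Proof of Theorem \ref{thm:pi}}

1. By \eqref{eq:valn}, the value is $1$ if and only if $\forall j\,\exists n\ \val_n(\rho)>1-2^{-j}$. This is a $\Pi^0_2$ condition. It is $\Pi^0_2$-complete to decide whether a computably enumerable set $A\subseteq\N$ is infinite \cite{Rog}. Apply Theorem \ref{thm:univ} to $S=\{(1,1)\}\cup\{(a,1):a\in A\}$ with $\eta=1/2$. The value is $1$ exactly when $A$ is infinite.

2. Given a Turing machine, let $S$ consist of $(1,m-1)$, together with $(1,0)$ if the machine halts. Take $\eta=1/m$. The value is $1$ if the machine halts, and $1/m$ otherwise. For large enough $m$, an approximation with a fixed error below $1/2$ would separate the two cases.

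3. Every value is left-c.e.\ by \eqref{eq:valn}. For a left-c.e.\ number $v\in(0,1]$, apply Theorem \ref{thm:univ} to $S=\{(a,b)\ne(0,0):a/(a+b)<v\}$ and any rational $\eta\in(0,v]$. The value $0$ is obtained by starting in $\ket\bot$. \qed

\section{Conclusions}\label{sec:con}

For rational qMDPs with an invariant target and freely available operations, optimal reachability changes character between dimensions three and four. In dimension three the value is attained and can be computed in polynomial time. In dimension four the value~1 problem is $\Pi^0_2$-complete, and the existence of an optimal scheduler is $\Sigma^1_1$-complete. The finite-horizon problem becomes undecidable one dimension earlier.

Our instances use general measurements, and we have not tried to minimise their number. We leave open the least number that suffices in dimension four. We also leave open the dimension thresholds when $\mem=\emptyset$ and when all measurements are projective.

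\end{document}
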